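# Optimal Testing of Horn Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn sampler is meant to output a witness of a Horn formula with probability proportional to a given weight. The tester Flash of Banerjee et al. (2023) decides whether such a sampler is ε-close to ideal or η-far from it. It requires $\eta>9\varepsilon$, and its sample complexity is cubic in tilt, the ratio of the largest to the smallest weight, and quartic in the accuracy. We give a tester, Spark, that works under the same assumption on the sampler, allows every $\eta>\varepsilon$, and draws $O(\mathsf{tilt}\cdot\log(1/\delta)/(\eta-\varepsilon)^2)$ samples. We prove that this is optimal under that assumption, up to a constant factor. If the assumption extends from three-element sets to sets of polynomial size, and $\varepsilon/\eta$ is below an absolute constant, a second tester, Bolt, needs only $O(\sqrt{\mathsf{tilt}}\cdot\log(1/\delta)/\eta^2)$ samples. For constant δ, this is optimal even when the tester may condition on arbitrary Horn formulas.

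## 1 INTRODUCTION

Many constrained samplers come without a proof of correctness, and checking them from their outputs alone takes exponentially many samples. Grey-box testers avoid this cost by adding constraints to the input formula, so that the sampler produces conditional samples (Chakraborty and Meel, 2019; Meel et al., 2020). For CNF samplers, the added constraints can isolate any two witnesses.

Horn constraints are more restrictive. A Horn formula satisfied by $x$ and $y$ is also satisfied by their coordinatewise AND, and this third witness may take almost all of the conditional probability. Banerjee et al. (2023) showed that such triples nevertheless suffice for testing. For $\varepsilon<1/3$ and $\eta>9\varepsilon$, their tester Flash draws
$$\widetilde O\left(\frac{\mathsf{tilt}^3}{\eta(\eta-9\varepsilon)(\eta-3\varepsilon)^2}\right)$$
samples. It accepts every ε-close sampler, and it rejects every η-far sampler that conditions consistently on triples. They note a lower bound of $\Omega(1/(\eta-\varepsilon)^2)$ and name the cubic dependence on tilt as their main limitation. This leaves the question: *how many samples does it take to test a Horn sampler?*

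We answer it in two models. In the model of Flash, the answer is
$$\Theta\left(\frac{\mathsf{tilt}\cdot\log(1/\delta)}{(\eta-\varepsilon)^2}\right).$$
The upper bound, achieved by Spark, holds for all $0\le\varepsilon\le1/3$ and $\eta>\varepsilon$. For $\eta\le\varepsilon$, a sampler can be both close and far. The lower bound holds for $\eta\le1/2$ and $\delta\le1/12$. It also shows that, in this model, tilt cannot be replaced by a polynomial in the number of variables.

In the second model, the tester may condition on larger Horn-definable sets. For constant δ and sufficiently small $\varepsilon/\eta$, the answer becomes
$$\Theta\left(\sqrt{\mathsf{tilt}}/\eta^2\right).$$
The upper bound, achieved by Bolt, rests on a decomposition of the witnesses of an arbitrary Horn formula. Bolt uses formulas of size polynomial in the input formula, tilt and $1/\eta$. Neither sample bound depends on the number of variables.

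**Organization of the Paper:** Section 2 gives the definitions and reviews earlier work. Section 3 describes the testers and states their guarantees. Section 4 states the lower bounds. All proofs are in Appendices A–E.

## 2 PRELIMINARIES

Fix a satisfiable Horn formula φ, a set $S$ of $n$ of its variables, and a positive weight function $w$ on $\{0,1\}^S$. Let $R$ be the set of witnesses of φ projected on $S$. We order assignments coordinatewise and write $x\wedge y$ for their meet, the coordinatewise AND. A nonempty set is *closed* if it is closed under meets. The set $R$ is closed, so it has a least element $o$.

The ideal sampler has law $p(x)=w(x)/w(R)$. The sampler under test, $\mathcal G$, has law $q$ on $R$ when run on φ. A tester may evaluate $w$, sample from $p$, and run $\mathcal G$ on Horn formulas. Different calls are independent. We write
$$T=\mathsf{tilt}=\max_{x,y\in R}\frac{w(x)}{w(y)},\qquad \Delta=\eta-\varepsilon,\qquad r(U)=\frac{q(U)}{p(U)},\qquad r_x=r(\{x\}).$$
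For $a,b\ge0$, let $d(a,b)=|a-b|/(a+b)$, with $d(0,0)=0$. This is a metric, since $d(a,b)=\tanh(\frac12|\ln a-\ln b|)$ for positive arguments and $d(0,b)=1$ for $b>0$.

**Definition 2.1 (Kernel).** A *kernel* for a closed set $A\subseteq R$ is a Horn formula whose projected witness set is $A$. A tester fixes one kernel for each set it uses, and $q_A$ denotes the law of $\mathcal G$ on that kernel. The kernel for $R$ is φ.

A *triple* is a set $\{x,y,x\wedge y\}$ with $x,y\in R$. It may have fewer than three elements. For triples we use the subroutine HornKernel of Flash, and singletons need no call. For other sets we use the following standard fact (see Dechter and Pearl, 1992).

**Lemma 2.2.** *Given a closed set $A\subseteq R$, one can construct in time $\mathrm{poly}(n,|A|)$ a Horn formula $\psi_A$ such that $\varphi\wedge\psi_A$ is a kernel for $A$.*

**Definition 2.3 (Closeness and farness).** $\mathcal G$ is *ε-close* if, on every Horn formula, each output probability is between $1-\varepsilon$ and $1+\varepsilon$ times the ideal one. It is *η-far* if $\|q-p\|_1\ge\eta$.

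**Definition 2.4 (Consistency).** $\mathcal G$ is *consistent on* $A$ if $q(A)=0$ or $q_A=q(\cdot\mid A)$. It is *subquery consistent* if it is consistent on every triple.

These are the notions of Banerjee et al. (2023), for the fixed $S$ and $w$. As in their work, consistency is assumed only for rejection. A close sampler must be accepted even if its laws $q_A$ are not the conditionals of any one distribution.

**Related works:** Conditional sampling was introduced by Chakraborty et al. (2016) and Canonne et al. (2015). With arbitrary conditioning sets, identity testing takes $\widetilde O(\eta^{-2})$ samples (Falahatgar et al., 2015). With pairs, it takes $\widetilde\Theta(\sqrt n/\eta^2)$ samples on $\{0,1\}^n$ (Narayanan, 2021). For CNF samplers, Barbarik2 (Meel et al., 2020) is quadratic in tilt, and Barbarik3 (Pote and Meel, 2022) replaces this by a nearly linear dependence on $n$. All of these algorithms condition on sets that need not be closed, so they do not apply to Horn samplers.

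Subcube conditioning does preserve the Horn property. It gives testers whose cost is polynomial in $n$ and independent of tilt (Bhattacharyya et al., 2024; Kumar et al., 2023). They assume consistency on subcubes, which may be exponentially large, and their bounds are incomparable with ours. To our knowledge, the bound of Flash was the best one independent of $n$.

We use several known ideas. Comparing a draw from $q$ with a draw from $p$, and comparing a heavy point with a set of light points, both appear in Canonne et al. (2015). Duel is a rejection rule of the two-coin type (Gonçalves et al., 2017). Scan is Levin's work investment strategy (see Goldreich, 2014). The estimator in Lemma 3.3 is due to Blanchet and Glynn (2015). The lower bounds use the paired perturbations of Paninski (2008).

## 3 TESTERS FOR HORN SAMPLERS

We describe one run of each tester. The final answer is the majority of $O(\log(1/\delta))$ independent runs.

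### 3.1 High Level Description of the Subroutines

**Duel:** A *link* $(A,U,V)$ consists of a closed set $A$ and nonempty subsets $U,V\subseteq A$. Put $m=\min(w(U),w(V))$. The *cost* of the link is $\tau=w(A)/m$. We abbreviate $(\{x,y,x\wedge y\},\{x\},\{y\})$ to $(x,y)$. This link has cost at most $3T$. Duel cancels the known weights and leaves a coin whose bias reflects only the error of the sampler.

> **Algorithm 1: Duel$(A,U,V)$**
> 1. Toss a fair coin $\xi\in\{+1,-1\}$. Set $X=U$ if $\xi=+1$, and $X=V$ otherwise.
> 2. Draw $z\sim q_A$, and add $1/\tau$ to the *charge* of the run.
> 3. If $z\in X$, return ξ with probability $m/w(X)$.
> 4. If nothing was returned, go to Step 1.

A faulty sampler can make a duel last forever, so both testers use a *budget*. Let $N$ be the bound on the expected number of duels in a run, given in Section C.3 for Spark and Section D.3 for Bolt. The run stops with REJECT as soon as its charge exceeds $150N$.

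**Scan:** This subroutine receives a way to draw random objects, each with an unknown *score* $Y\in[0,1]$. It also receives a *check at level β*, which is meant to fail when $Y\ge\beta$.

> **Algorithm 2: Scan$(\gamma)$**
> 1. For each integer $j\ge0$ with $\beta_j=2^{j-1}\gamma\le1$, draw $12\cdot3^j$ objects. Check each at level $\beta_j$, with error probability $6^{-j}/2400$.
> 2. REJECT if any check fails.

**Spark:** Its first step looks for duels with bias above ε. This alone cannot handle all $\eta>\varepsilon$, because a distribution can be slightly more than ε-far while all its duels have bias at most ε. In that case we show that some set has $q$-probability more than $1+\varepsilon$ times its $p$-probability. The second step detects this with a smooth threshold.

Fix a twice continuously differentiable function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\varepsilon>0$, put $g_j(b)=\psi(10b/\varepsilon-j)$. Let $b(x,y)$ be the mean of Duel on $(x,y)$, and define
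$$Z_{y,j}=\mathbb E_{x\sim q}\,g_j(b(x,y))-(1+\varepsilon)\,\mathbb E_{x\sim p}\,g_j(b(x,y)).$$

> **Algorithm 3: Spark**
> 1. Run Scan$(\Delta/8)$ on pairs $(x,y)\sim q\times p$, with score $(d(r_x,r_y)-\varepsilon)_+$. The check at level β estimates $b(x,y)$ to within $\beta/3$. It fails if the estimate exceeds $\varepsilon+\beta/2$ in absolute value.
> 2. If $\Delta<\varepsilon/8$, draw seven points $y\sim p$. For each of them and each integer $j\in[-18,18]$, estimate $Z_{y,j}$ to within $\Delta/(20\varepsilon)$ using Lemma 3.3, with total error probability $0.01$. REJECT if an estimate exceeds $\Delta/(10\varepsilon)$.
> 3. ACCEPT.

**Probes:** For Bolt, scale the weights so that $1\le w\le T$ on $R$, and put $s=\sqrt T$. A witness is *light* if its weight is at most $s$, and *heavy* otherwise. Bolt uses two kinds of *probes*:

- A link $(A,U,V)$ has score $d(r(U),r(V))$.
- A *block* is a closed set $A$ together with a partition of $A$. Its score is the total variation distance between the laws that $q(\cdot\mid A)$ and $p(\cdot\mid A)$ induce on the parts. The score is $0$ if $q(A)=0$.

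We now split $R$ into sets $R_0$ and $R_1$, and give each witness a *list* of at most seven probes.

Suppose first that $o$ is light. Let $R_0$ be the light witnesses and $R_1$ the heavy ones. Look for a heavy witness $h^*$ among $\lceil500/\eta\rceil$ draws from $p$. The list of $x\in R_0$ is the link $(x,o)$. The list of $x\in R_1$ is the link $(x,h^*)$ if $h^*$ was found, and is empty otherwise.

Suppose now that $o$ is heavy, and put $\Lambda=\lceil200nT/\eta\rceil$. For $x\in R$, take the shortest prefix of $x$ that has at most Λ extensions in $R$. These extensions form the *region* of $x$. The regions are closed and partition $R$. A region $K$ is *thin* if $o\notin K$ and $w(K)<T$. Let $R_1$ be the union of the thin regions. Its elements have empty lists. Each other region is cut into *pieces* as follows.

> **Algorithm 4: Peel$(K)$**
> 1. Set $L=K\cup\{o\}$.
> 2. Among the $z\in L$ with $w(\{x\in L:x\ge z\})>s$, choose a maximal one by a fixed rule.
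> 3. Output the piece $P=\{x\in L:x\ge z\}$ with *root* $z$, and remove it from $L$.
> 4. If $L\ne\emptyset$, go to Step 2.

The point $o$ always qualifies in Step 2, and it is the root of the last piece.

For a piece with a light root, let $D$ be its shortest initial segment, in lexicographic order, with $w(D)>s$.

For a piece $P$ with a heavy root $h$, let $a_1,a_2,\dots$ be the minimal elements of $P\setminus\{h\}$. Define
$$C_i=\{x\in P:\ x\ge a_i,\ x\not\ge a_j\text{ for all }j<i\},\qquad \pi_i=\frac{w(C_i)\,w(h)}{w(a_i)\,w(P)}.$$
The *cells* $C_i$ partition $P\setminus\{h\}$. Call $i$ *capped* if $\pi_i>1$. For a set $G$ of indices, let $B_G$ be the block $\{h\}\cup\{a_i:i\in G\}$, partitioned into singletons. Call $G$ *admissible* if $\sum_{i\in G}w(a_i)\le4w(h)$. The piece has two *piece probes*:

- The first is the block $P$, partitioned into the capped cells and one remaining part.
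- The second is random. Put each uncapped $i$ in $G$ independently with probability $\pi_i$, and use $B_G$ if $G$ is admissible. Otherwise use an *empty probe*, which has score $0$ and always passes.

The list of $x\in R_0$ contains the piece probes of the last piece of its region. It also contains those of its own piece $P$, if $P$ has a heavy root. Its remaining entries are as follows.

| Position of $x$ | Probes |
|---|---|
| a heavy root | $(x,o)$ |
| in a piece with a light root | $(D\cup\{x\},\{x\},D)$ and $(D\cup\{o\},D,\{o\})$ |
| in an uncapped cell $C_i$ | $(x,a_i)$, $B_{\{i\}}$ and $(h,o)$ |
| in a capped cell $C_i$ | $(C_i,\{x\},C_i)$, $(P,P,\{h\})$ and $(h,o)$ |

**Bolt:** When $o$ is heavy, these probes connect each $x\in R_0$ to $o$ in at most four comparisons. Some comparisons, such as that of $a_i$ with $h$, could cost $T$ samples each. The blocks test many of them at once with about $\sqrt T$ samples.

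> **Algorithm 5: Bolt**
> 1. If $o$ is light, look for $h^*$.
> 2. Estimate $q(R_1)-p(R_1)$ to within $\eta/50$, with error probability $0.01$. REJECT if the estimate exceeds $3\eta/100$ in absolute value.
> 3. Run Scan$(c_1\eta)$, where $c_1$ is the absolute constant fixed in Section D.2. To draw an object, draw $x\sim(p+q)/2$, pad its list to length seven with empty probes, and choose a uniform entry. At level β, check a block by Lemma A.1. Check a link by estimating the mean of Duel to within $\beta/5$, and fail if the estimate exceeds $3\beta/4$ in absolute value.
> 4. ACCEPT.

### 3.2 Correctness of Spark and Bolt

The subroutines have the following guarantees.

**Lemma 3.1.** *Let $\varepsilon\le1/3$.*

*(i) If $\mathcal G$ is ε-close, then Duel has mean in $[-\varepsilon,\varepsilon]$ and expected charge at most $3/2$.*

*(ii) If $\mathcal G$ is consistent on $A$ and $r(U)+r(V)>0$, then Duel has mean $\frac{r(U)-r(V)}{r(U)+r(V)}$.*

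**Lemma 3.2.** *Suppose that a check at level β with error probability ζ takes $O(\beta^{-2}\log(1/\zeta))$ units of work. Then Scan$(\gamma)$ uses $O(\gamma^{-2})$ objects and units of work. Moreover:*

*(i) If each check passes except with its error probability, then Scan rejects with probability at most $0.01$.*

*(ii) If each check with $Y\ge\beta$ fails except with its error probability, and $\mathbb EY\ge\gamma$, then Scan rejects with probability at least $0.97$.*

**Lemma 3.3.** *From a $\pm1$ coin of mean $b$, one can generate an unbiased estimator of $g_j(b)$ with second moment $O(1)$, using $O(\varepsilon^{-2})$ tosses in expectation.*

**Lemma 3.4.** *Every probe of Bolt uses a closed set with at most $\Lambda+1$ elements. Every link has cost at most $3s$, and every block has at most $4T+1$ parts. If $o$ is heavy, then $p(R_1)\le\eta/100$. The list of a witness, and whether the witness lies in $R_1$, can be computed in time $\mathrm{poly}(|\varphi|,T,1/\eta)$.*

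We can now state the two upper bounds. They count the samples from both $\mathcal G$ and the ideal sampler.

**Theorem 3.5.** *Let $0\le\varepsilon\le1/3$, $\varepsilon<\eta\le2$ and $0<\delta\le1/3$. Spark draws $O(\mathsf{tilt}\cdot\log(1/\delta)/(\eta-\varepsilon)^2)$ samples in the worst case, without being told tilt, and:*

*(i) If $\mathcal G$ is ε-close, it accepts with probability at least $1-\delta$.*

*(ii) If $\mathcal G$ is η-far and subquery consistent, it rejects with probability at least $1-\delta$.*

**Theorem 3.6.** *There is an absolute constant $c_*>0$ with the following property. Let $0<\eta\le2$, $0\le\varepsilon\le c_*\eta$ and $0<\delta\le1/3$. Bolt draws $O(\sqrt{\mathsf{tilt}}\cdot\log(1/\delta)/\eta^2)$ samples in the worst case, and:*

*(i) If $\mathcal G$ is ε-close, it accepts with probability at least $1-\delta$.*

*(ii) If $\mathcal G$ is η-far and consistent on all closed sets with at most $\lceil200n\,\mathsf{tilt}/\eta\rceil+1$ elements, it rejects with probability at least $1-\delta$.*

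The scaling used by Bolt is determined by φ and $w$, so finding it takes no samples. If any bounds $1\le w\le T$ on $R$ are supplied, Theorem 3.6 holds with that $T$ in place of tilt. Bolt then runs in time $\mathrm{poly}(|\varphi|,T,1/\eta)\log(1/\delta)$, with unit cost for oracle calls and arithmetic.

## 4 LOWER BOUNDS

In both theorems below, the tester knows φ and $w$, has unlimited time, and may run $\mathcal G$ on any input. We count only its worst-case number of samples from $\mathcal G$.

**Theorem 4.1.** *Let $T\ge1$, $0\le\varepsilon\le1/3$, $\varepsilon<\eta\le1/2$ and $0<\delta\le1/12$. There is a Horn 2-CNF with $n=O(\log^2(T/(\Delta\delta)))$ variables, and a weight function of tilt $T$, on which every tester with guarantees (i) and (ii) of Theorem 3.5 needs $\Omega(T\log(1/\delta)/\Delta^2)$ samples.*

For constant ε, η and δ, this bound is $2^{\Omega(\sqrt n)}$. So the polynomial bound of Barbarik3 has no analogue for subquery consistent Horn samplers.

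**Theorem 4.2.** *Let $T\ge1$ and $0<\eta\le1/2$. There is a Horn 2-CNF, and a weight function of tilt $T$, with the following property. Suppose that a tester accepts the ideal sampler, and rejects every η-far sampler that is consistent on all closed sets, each with probability at least $11/12$. Then it needs $\Omega(\sqrt T/\eta^2)$ samples.*

**Conclusion:** The cost of testing a Horn sampler is linear in tilt when consistency is assumed on triples. It is the square root of tilt when consistency is assumed on closed sets of polynomial size. Larger sets give no further gain in the worst case.

**Limitations of this work:** Bolt needs a stronger consistency assumption than Flash and Spark, and we have not optimized its small tolerance constant $c_*$. We do not know whether the square-root bound holds for every $\eta>\varepsilon$. We have not implemented either tester.

## A EXTENDED PRELIMINARIES

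Besides standard probabilistic inequalities, we use two published results.

**Lemma A.1** (Acharya et al., 2015; Daskalakis et al., 2018, Theorem 1)**.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Given a distribution ν on $k$ points and $O(\sqrt k\,\beta^{-2}\log(1/\zeta))$ samples from an unknown μ, one can distinguish $\sum_i(\mu_i-\nu_i)^2/\nu_i\le c_0^2\beta^2$ from $d_{TV}(\mu,\nu)\ge\beta$, in polynomial time and with error probability at most ζ.*

**Lemma A.2** (Paninski, 2008)**.** *For even $m$ and $0<\alpha\le3/4$, distinguishing the uniform distribution on $m$ points from all distributions at $\ell_1$ distance at least α from it, with error probability at most $1/3$, requires $\Omega(\sqrt m/\alpha^2)$ samples.*

## B CORRECTNESS OF THE SUBROUTINES

*Proof of Lemma 2.2.* Identify an assignment with its set of true variables. Consider $u=\emptyset$ and every $u=z\cup\{v\}$ with $z\in A$ and $v\in S$. If no member of $A$ contains $u$, add the clause $\bigvee_{v'\in u}\neg v'$. Otherwise let $\bar u$ be the least member containing $u$, and add the clauses saying that $u$ implies each variable of $\bar u$.

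Every member of $A$ satisfies these Horn clauses. Conversely, a model $y$ contains the least member of $A$, so we can choose a maximal member $z\subseteq y$. If $v\in y\setminus z$, then $y$ contains the larger member $\overline{z\cup\{v\}}$, a contradiction. So $y=z$. □

*Proof of Lemma 3.1.* Put $\alpha_X=q_A(X)/p(X\mid A)$. One iteration returns $+1$ with probability $\alpha_U/(2\tau)$ and $-1$ with probability $\alpha_V/(2\tau)$. So the mean is $(\alpha_U-\alpha_V)/(\alpha_U+\alpha_V)$, and the expected charge is $2/(\alpha_U+\alpha_V)$. In (i), both $\alpha_U$ and $\alpha_V$ lie in $[1-\varepsilon,1+\varepsilon]$. In (ii), $\alpha_X=r(X)/r(A)$. □

By Markov's inequality, a close sampler therefore exhausts the budget with probability at most $0.01$. The budget can only cause rejection. We ignore it in the soundness proofs, where a duel that never ends counts as a rejection.

*Proof of Lemma 3.2.* The work is $O(\gamma^{-2}\sum_j(j+1)(3/4)^j)=O(\gamma^{-2})$. The number of objects is also $O(\gamma^{-2})$, since $2^j\le2/\gamma$. The error probabilities sum to at most $\sum_j12\cdot2^{-j}/2400=0.01$, which proves (i).

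For (ii), note that $Y\le\gamma/2+\sum_j\beta_j\mathbf 1[Y\ge\beta_j]$. Hence $\sum_j2^j\,\mathbb P(Y\ge\beta_j)\ge1$. Since $\sum_{j\ge0}2^j3^{-j-1}=1$, some $j$ has $\mathbb P(Y\ge\beta_j)\ge3^{-j-1}$. Except with probability $e^{-4}+1/2400<0.03$, round $j$ draws such an object and its check fails. □

*Proof of Lemma 3.3.* Write $g=g_j$, so that $\|g''\|_\infty=O(\varepsilon^{-2})$. Let $X_i$ be the mean of $k_i=2^i\lceil\varepsilon^{-2}\rceil$ tosses. For $i\ge1$, let $X_i'$ and $X_i''$ be the means of the two halves. Put
$$W_0=g(X_0),\qquad W_i=g(X_i)-\tfrac12\big(g(X_i')+g(X_i'')\big).$$
Taylor's theorem gives $|W_i|\le\|g''\|_\infty(X_i'-X_i'')^2/8$ for $i\ge1$. The fourth moment of $X_i'-X_i''$ is $O(k_i^{-2})$, so $\mathbb EW_i^2=O(4^{-i})$. Also $\sum_{i\le l}\mathbb EW_i=\mathbb Eg(X_l)$, which tends to $g(b)$.

Choose $i$ with probability $\omega_i=2\cdot3^{-i-1}$ and output $W_i/\omega_i$. The mean is $g(b)$, the second moment is $O(\sum_i(3/4)^i)$, and the expected number of tosses is $O(\varepsilon^{-2}\sum_i(2/3)^i)$. □

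*Proof of Lemma 3.4.* If $o$ is light, a link $(x,o)$ uses only the light points $x$ and $o$, and costs at most $2s$. A link $(x,h^*)$ costs at most $3T/s=3s$. From now on, let $o$ be heavy.

*Thin regions.* If $|R|\le\Lambda$, there are none. Otherwise, the prefix of each region extends by one bit a prefix with more than Λ extensions. There are at most $n|R|/\Lambda$ prefixes of the latter kind. So the thin regions have total weight at most $2nT|R|/\Lambda\le\eta\,w(R)/100$.

*Pieces.* During Peel, $L$ stays downward closed in the closed set $K\cup\{o\}$. Hence each piece is closed. By maximality of the root, every other element $a$ of a piece $P$ satisfies
$$w(\{x\in P:x\ge a\})\le s.\tag{1}$$
In particular, only the root can be heavy.

*Light roots.* All elements of the piece are light and their total weight exceeds $s$, so $s<w(D)\le2s$. The set $D$ is downward closed in the piece. Hence $D\cup\{x\}$ and $D\cup\{o\}$ are closed. The two links cost at most $3s$ and $(2s+T)/s\le3s$.

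*Heavy roots.* For $i\ne j$, the meet $a_i\wedge a_j$ lies in $P$ strictly below $a_i$, so it equals $h$. Hence every $B_G$ is closed. If $G$ is admissible, $B_G$ has at most $4T+1$ elements. Each $C_i$ is closed by its definition, and $w(C_i)\le s$ by (1). Moreover,
$$\sum_i\pi_iw(a_i)\le w(h),\tag{2}$$
so at most $T$ indices are capped. If some $i$ is capped, then $w(P)/w(h)<w(C_i)/w(a_i)\le s$, which bounds the cost of $(P,P,\{h\})$. The link $(C_i,\{x\},C_i)$ costs at most $s$. The links $(x,a_i)$ and $(h,o)$ join comparable points that are both light or both heavy, so they cost at most $2s$.

*Time.* Horn satisfiability is decidable in polynomial time. Backtracking therefore lists the extensions of a prefix in $R$ with polynomial delay, and we stop after $\Lambda+1$ of them. This finds $o$ and the region of a witness. All remaining work is on a set of at most $\Lambda+1$ points. □

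## C CORRECTNESS OF SPARK

For each tester, it suffices to show that one run is correct with probability at least $0.9$. The majority vote then has error probability at most δ. By Hoeffding's inequality, a check of a link takes $O(\beta^{-2}\log(1/\zeta))$ duels.

### C.1 Completeness

Let $\mathcal G$ be ε-close. By Lemmas 3.1(i) and 3.2(i), Step 1 rejects with probability at most $0.01$. Since $g_j\ge0$ and $q\le(1+\varepsilon)p$, every $Z_{y,j}$ is at most $0$, whatever the values $b(x,y)$ are. So Step 2 rejects with probability at most $0.01$. Including the budget, the run accepts with probability at least $0.97$.

### C.2 Soundness

Let $\mathcal G$ be subquery consistent, with $\ell=\|q-p\|_1\ge\eta$. Put
$$M=\mathbb E_{x\sim q,\,y\sim p}\,(d(r_x,r_y)-\varepsilon)_+,\qquad H=\{x:r_x>1\}.$$
We need two lemmas.

**Lemma C.1.** *If $M<\Delta/8$, then $\ell<9\varepsilon/8$ and $q(H)-(1+\varepsilon)p(H)\ge\Delta/(5\varepsilon)$.*

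**Lemma C.2.** *If $\varepsilon>0$ and $|r_y-1|\le9\varepsilon/4$, then $Z_{y,j}\ge q(H)-(1+\varepsilon)p(H)$ for some integer $j\in[-18,18]$.*

We first deduce soundness. If $M\ge\Delta/8$, Step 1 rejects with probability at least $0.97$, by Lemmas 3.1(ii) and 3.2(ii).

Otherwise Lemma C.1 gives $\Delta<\varepsilon/8$, so Step 2 is run. We have $\mathbb E_{y\sim p}|r_y-1|=\ell<9\varepsilon/8$. By Markov's inequality, each of the seven points satisfies the hypothesis of Lemma C.2 with probability at least $1/2$. For such a point, some $Z_{y,j}$ is at least $\Delta/(5\varepsilon)$. So the run rejects with probability at least $1-2^{-7}-0.01$.

*Proof of Lemma C.1.* For $x\in H$ and $y\notin H$, we have $r_x/(r_x+r_y)\ge1/2$. Therefore
$$r_x\,(d(r_x,r_y)-\varepsilon)_+\ge\tfrac12\big((1-\varepsilon)r_x-(1+\varepsilon)r_y\big).$$
Multiplying by $p(x)p(y)$ and summing gives
$$2M\ge(1-\varepsilon)\,q(H)(1-p(H))-(1+\varepsilon)\,p(H)(1-q(H)).$$
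Write $p(H)=(1-u)/2$, so that $q(H)=(1-u+\ell)/2$. The inequality becomes
$$4M\ge\ell-\varepsilon-\varepsilon u(\ell-u).$$
Since $4M<\Delta/2\le(\ell-\varepsilon)/2$, we obtain
$$\varepsilon u(\ell-u)>(\ell-\varepsilon)/2\ge\Delta/2.\tag{3}$$
Thus $\varepsilon>0$ and $0<u<\ell$. As $u(\ell-u)\le\ell^2/4$, we also have $\ell-\varepsilon<\varepsilon\ell^2/2$. With $\varepsilon\ell/2\le1/3$, this gives $\ell<3\varepsilon/2\le1/2$. Applying it again gives $\ell-\varepsilon<\varepsilon/8$. Finally, by (3),
$$q(H)-(1+\varepsilon)p(H)=\frac{\ell-\varepsilon+\varepsilon u}{2}\ge\frac{\varepsilon u}2\ge\frac{\Delta}{4\ell}\ge\frac{\Delta}{5\varepsilon}.\qquad\square$$

*Proof of Lemma C.2.* Here $r_y\in[1/4,7/4]$. By consistency, $b(x,y)=f(r_x)$ for the increasing function $f(t)=(t-r_y)/(t+r_y)$. We have $|f(1)|\le9\varepsilon/5$ and
$$f(1+\varepsilon)-f(1)=\frac{2\varepsilon r_y}{(1+r_y)(1+\varepsilon+r_y)}\ge\frac{3\varepsilon}{2}\cdot\frac{r_y}{(1+r_y)^2}\ge\frac{6\varepsilon}{25}>\frac\varepsilon5.$$
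Take $j=\lceil10f(1)/\varepsilon\rceil\in[-18,18]$. Then $[j\varepsilon/10,(j+1)\varepsilon/10]\subseteq[f(1),f(1+\varepsilon)]$. So $g_j(f(t))$ is $0$ for $t\le1$, is $1$ for $t\ge1+\varepsilon$, and lies in $[0,1]$ in between. In all three ranges,
$$(t-1-\varepsilon)\,g_j(f(t))\ge(t-1-\varepsilon)\,\mathbf 1[t>1].$$
Put $t=r_x$ and average over $x\sim p$. □

### C.3 Sample Complexity

Step 1 uses $O(\Delta^{-2})$ pairs and duels, by Lemma 3.2.

In Step 2, draw one point from $q$ and one from $p$, and apply Lemma 3.3 to the duels of each against $y$. This gives an unbiased estimator of $Z_{y,j}$ with variance $O(1)$. There are only $7\cdot37$ quantities to estimate. By Chebyshev's inequality, $O(\varepsilon^2/\Delta^2)$ repetitions suffice for each, and they use $O(\Delta^{-2})$ duels in expectation.

So we can take $N=O(\Delta^{-2})$, independently of $T$. Each sample inside a duel is charged at least $1/(3T)$. The budget therefore limits a run to $O(T/\Delta^2)$ samples. This proves Theorem 3.5. □

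## D CORRECTNESS OF BOLT

Set $c_*=\min(1/100,\ c_0c_1/2)$. Then every level β used by Scan satisfies $\varepsilon\le c_0\beta\le\beta/2$.

### D.1 Completeness

Let $\mathcal G$ be ε-close. Then $|q(R_1)-p(R_1)|\le\varepsilon\le\eta/100$, so Step 2 rejects with probability at most $0.01$. Each duel has mean at most $\beta/2$ in absolute value. In each block, every part has probability within a factor $1\pm\varepsilon$ of the ideal one. The sum in Lemma A.1 is therefore at most $\varepsilon^2\le c_0^2\beta^2$. So Lemma 3.2(i) applies. Including the budget, the run accepts with probability at least $0.97$.

### D.2 Soundness

Let $\mathcal G$ be η-far and consistent on the sets used by the probes. Let $\sigma(x)$ be the sum of the expected scores in the list of $x$, and put
$$\Sigma=\sum_{x\in R}(p(x)+q(x))\,\sigma(x).$$
The mean score in Step 3 is $\Sigma/14$. We bound it from below with two lemmas.

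**Lemma D.1.** *For every $U\subseteq R$ and $\rho\ge0$,*
$$\sum_{x\in U}|q(x)-p(x)|\le2\sum_{x\in U}(p(x)+q(x))\,d(r_x,\rho)+3|q(U)-p(U)|.$$

**Lemma D.2.** *There is an absolute constant $C\ge1$ with the following property. If $o$ is heavy, $\lambda\in\{0,1\}$ and $\lambda r_o\le4$, then*
$$\Phi_\lambda:=\sum_{x\in R_0}(p(x)+\lambda q(x))\,d(r_x,r_o)\le C\,\Sigma.$$

We first deduce soundness. Put $\kappa=|q(R_1)-p(R_1)|=|q(R_0)-p(R_0)|$. If $\kappa>\eta/20$, Step 2 rejects with probability at least $0.99$. So assume $\kappa\le\eta/20$.

Whenever $p(R_1)\le\eta/100$, the set $R_1$ contributes at most $\eta/50+\kappa$ to $\|q-p\|_1$. Lemma D.1, applied to $R_0$, then gives
$$\eta\le2\Phi_1+4\kappa+\eta/50,\qquad\text{so}\qquad\Phi_1\ge\eta/3.\tag{4}$$

*Case (i): $o$ is light.* If $h^*$ is found, apply Lemma D.1 to $R_0$ with $\rho=r_o$, and to $R_1$ with $\rho=r_{h^*}$. This gives $\eta\le2\Sigma+6\kappa$, so $\Sigma\ge\eta/3$. If $p(R_1)\le\eta/100$, then $\Sigma\ge\Phi_1\ge\eta/3$ by (4), whether or not $h^*$ is found. If $p(R_1)>\eta/100$, then $h^*$ is found with probability at least $1-e^{-5}$.

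*Case (ii): $o$ is heavy and $r_o\le4$.* Lemma 3.4, (4) and Lemma D.2 give $\Sigma\ge\eta/(3C)$.

*Case (iii): $o$ is heavy and $r_o>4$.* Since $\mathbb E_pr_x=1$, at least half of the $p$-mass has $r_x\le2$, and hence $d(r_x,r_o)\ge1/3$. Also $p(R_1)\le1/50$. Thus $\Phi_0\ge(1/2-1/50)/3\ge\eta/13$, and Lemma D.2 gives $\Sigma\ge\eta/(13C)$.

Set $c_1=1/(182C)$. Except with probability $e^{-5}$, the mean score is at least $c_1\eta$. By Lemmas 3.1(ii), A.1 and 3.2(ii), the run rejects with probability at least $0.96$.

*Proof of Lemma D.1.* We may assume that $U\ne\emptyset$. The left side is at most $|q(U)-p(U)|+\sum_{x\in U}p(x)|r_x-r(U)|$. By convexity, symmetry and the triangle inequality,
$$\begin{aligned}\sum_{x\in U}p(x)|r_x-r(U)|&\le\frac1{p(U)}\sum_{x,y\in U}p(x)p(y)|r_x-r_y|=\frac2{p(U)}\sum_{x,y\in U}q(x)p(y)\,d(r_x,r_y)\\&\le2\sum_{x\in U}q(x)\,d(r_x,\rho)+2r(U)\sum_{y\in U}p(y)\,d(r_y,\rho).\end{aligned}$$
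As $d\le1$, replacing $r(U)$ by $1$ changes the last term by at most $2|q(U)-p(U)|$. □

To prove Lemma D.2, we need lower bounds on the scores of the blocks $B_G$. Fix a piece $P$ with a heavy root $h$. Let $f_i=|r_{a_i}/r_h-1|$. If $r_h=0$, we set $f_i=0$ when $r_{a_i}=0$, and $f_i=\infty$ otherwise. Put $e_i=w(a_i)f_i/w(h)$. Let $I$ be the set of uncapped $i$ with $e_i\le1$, and let
$$F_P=\sum_{i\in I}\pi_ie_i=\frac1{p(P)}\sum_{i\in I}p(C_i)f_i.$$

**Lemma D.3.** *(i) If $G$ is admissible, the score of $B_G$ is at least $\frac1{70}\min(1,\sum_{i\in G}e_i)$.*

*(ii) The random piece probe of $P$ has expected score at least $\frac1{1050}\min(1,F_P)$.*

*Proof.* (i) Let $A$ be the set underlying $B_G$, and let $t$ be the score. The claim is immediate if $q(A)=0$ or $t>1/10$. Otherwise write $\bar p=p(\cdot\mid A)$ and $\bar r_x=r_x/r(A)$. Then $\sum_{x\in A}\bar p(x)|\bar r_x-1|=2t$, and each term is at most $t$. Since $\bar p(h)\ge1/5$, we have $|\bar r_h-1|\le5t\le1/2$. Hence
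$$\sum_{i\in G}e_i=\frac1{\bar p(h)\bar r_h}\sum_{i\in G}\bar p(a_i)\,|\bar r_{a_i}-\bar r_h|\le10(2t+5t)=70t.$$

(ii) Let $X=\sum_{i\in G\cap I}e_i$. Fix $i\in I$ and condition on $i\in G$. By (2) and Markov's inequality, the other selected points $a_j$ have total weight at most $3w(h)$ with probability at least $2/3$. Likewise, they contribute at most $3F_P$ to $X$ with probability at least $2/3$. Also $w(a_i)\le s<w(h)$ and $e_i\le1$. So, with conditional probability at least $1/3$, the set $G$ is admissible and $X\le1+3F_P$. Using $\min(1,X)\ge X/(1+X)$, we get
$$\begin{aligned}\mathbb E\big[\min(1,X)\,\mathbf 1[G\text{ admissible}]\big]&\ge\sum_{i\in I}\pi_ie_i\,\mathbb E\left[\frac{\mathbf 1[G\text{ admissible}]}{1+X}\,\middle|\,i\in G\right]\\&\ge\frac{F_P}{3(2+3F_P)}\ge\frac{\min(1,F_P)}{15}.\end{aligned}$$
Now apply (i). □

*Proof of Lemma D.2.* Write $\nu(x)=p(x)(1+\lambda r_x)$. Call $x\in R_0$ *calm* if $\sigma(x)<1/1050$. Since $d\le1$, the points that are not calm contribute at most $1050\,\Sigma$ to $\Phi_\lambda$.

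For a calm point $x$, apply the triangle inequality along the links in its list. This gives $d(r_x,r_o)\le\sigma(x)+E(x)$, where
$$E(x)=\begin{cases}d(r_{a_i},r_h)&\text{if $x$ is in an uncapped cell $C_i$ of a piece with root $h$,}\\ d(r(C_i),r(P))&\text{if $x$ is in a capped cell $C_i$ of a piece $P$,}\\ 0&\text{otherwise.}\end{cases}$$
The terms $\sigma(x)$ contribute at most Σ. It remains to bound the sum of $\nu(x)E(x)$ over calm points.

In the first two cases, write $E(x)=d(a,b)$, with $a,b$ in the order displayed. Every link in the list of a calm point has score below $1/3$, so its two values of $r$ are within a factor $2$ of each other. Therefore $r_x\le2a$ and $b\le4r_o$. If $b>0$, it follows that
$$\nu(x)E(x)\le p(x)(1+2\lambda a)\frac{|a-b|}{a+b}\le p(x)(1+2\lambda b)\left|\frac ab-1\right|\le33\,p(x)\left|\frac ab-1\right|.\tag{5}$$

Fix a piece $P$ with a heavy root, and let $\sigma_P$ be the sum of the expected scores of its two piece probes.

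*Uncapped cells.* Suppose that an uncapped cell $C_i$ contains a calm point. The list of that point contains $B_{\{i\}}$ and the piece probes of $P$. By Lemma D.3(i), $e_i<1$, so $i\in I$. By Lemma D.3(ii), $F_P<1$, and hence $F_P\le1050\,\sigma_P$. If $r_h=0$, then $e_i<1$ forces $r_{a_i}=0$, and $E$ vanishes on $C_i$. Otherwise (5) applies. So the calm points in the uncapped cells of $P$, if there are any, contribute at most
$$33\sum_{i\in I}p(C_i)f_i=33\,p(P)F_P\le33\cdot1050\,p(P)\sigma_P.$$

*Capped cells.* If $r(P)=0$, then $E$ vanishes on these cells. Otherwise, by (5) and the definition of the first piece probe, their calm points contribute at most
$$33\sum_{i\text{ capped}}p(C_i)\left|\frac{r(C_i)}{r(P)}-1\right|\le66\,p(P)\sigma_P.$$

Finally, we sum $p(P)\sigma_P$ over the pieces. If $P$ is not the last piece of its region $K$, then $P\subseteq K$ and $p(P)\sigma_P\le\sum_{x\in P}p(x)\sigma(x)$. If $P$ is the last piece, then $w(P)\le w(K\cup\{o\})\le2w(K)$, because $K$ is not thin. Its piece probes are in the list of every point of $K$, so $p(P)\sigma_P\le2\sum_{x\in K}p(x)\sigma(x)$. Thus $\sum_Pp(P)\sigma_P\le3\Sigma$, and the lemma follows. □

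### D.3 Sample Complexity

Steps 1 and 2 use $O(\eta^{-2})$ samples. By Lemma 3.2, Step 3 uses $O(\eta^{-2})$ objects and at most $N=O(\eta^{-2})$ duels. All links cost at most $3s$, so the budget limits the duels to $O(s/\eta^2)$ samples. A block has at most $4T+1$ parts, so its check takes $O(s\beta^{-2}\log(1/\zeta))$ samples. By Lemma 3.2, the block checks also use $O(s/\eta^2)$ samples in total. This proves Theorem 3.6. □

## E PROOFS OF THE LOWER BOUNDS

### E.1 Proof of Theorem 4.1

**The formula.** Put
$$Q_0=\frac{T\ln(1/\delta)}{\Delta^2},\qquad k=\left\lceil\log_2\frac{4Q_0^2}{\delta}\right\rceil,\qquad l=\left\lceil\log_2\frac{2kT}{\Delta}\right\rceil.$$
A *gadget* has variables $y_b$ and $z_{b,j}$, for $b\in\{0,1\}$ and $j\in[l]$. Its clauses are $\neg y_0\vee\neg y_1$ and all $\neg z_{b,j}\vee y_b$. Its witnesses are the zero assignment and, for each $b$, the $2^l$ witnesses with $y_b=1$, which we say have *type* $b$.

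Let φ consist of $k$ disjoint gadgets, and let $S$ contain all $n=2k(l+1)$ variables. A witness is *full* if no gadget is zero. Give weight $1$ to the full witnesses and weight $T$ to all other assignments.

The full witnesses fall into $2^k$ *classes* of equal size, according to their types. Each class is closed. The meet of two witnesses that are not in a common class is not full. The ratio of the number of non-full witnesses to the number of full ones is $(1+2^{-l-1})^k-1\le k2^{-l}$. So the non-full witnesses have $p$-mass at most $\Delta/2$.

**The samplers.** Group the classes into pairs. Independently in each pair, give one class the sign $+1$ and the other $-1$, uniformly at random. Non-full witnesses have sign $0$. Let
$$q_\theta(x)=p(x)\,(1+\theta\operatorname{sign}(x)).$$
Given $S$, $w$ and a formula whose projected witness set $A$ is $R$ or a triple, the sampler $\mathcal G_\theta$ draws from $q_\theta(\cdot\mid A)$. On every other input it is ideal. It is subquery consistent.

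For $\theta_1=\eta+\Delta/2\le3/4$, it is η-far, since $\theta_1(1-\Delta/2)\ge\eta$.

For $\theta_0=\varepsilon$, it is ε-close. This is clear except on *mixed* triples, which contain both full and non-full witnesses. If a mixed triple has two full witnesses of opposite signs, the ratios to the ideal probabilities are $1\pm\varepsilon$ and $1$. Otherwise its full witnesses have a common sign and carry a fraction $t\le2/3$ of its weight. The ratios are then $(1\pm\varepsilon)/(1\pm t\varepsilon)$ and $1/(1\pm t\varepsilon)$. Both lie in $[1-\varepsilon,1+\varepsilon]$ when $\varepsilon\le1/3$.

**The experiment.** Consider a tester that draws at most $Q$ samples. We may assume $Q\le Q_0$. We modify its interaction with $\mathcal G_\theta$ in two ways.

First, each query to a mixed triple $A$ is independently declared *active* with probability $a=\min(1,8/T)$. An inactive query returns a uniform non-full member of $A$. An active query reveals the signs of the full members of $A$. It then returns each full member $x$ with probability
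$$\frac{q_\theta(x\mid A)}a=\frac{1+\theta\operatorname{sign}(x)}{a\big(jT+\sum_{y\in A\text{ full}}(1+\theta\operatorname{sign}(y))\big)},\tag{6}$$
where $j\in\{1,2\}$ is the number of non-full members. With the remaining probability it returns a uniform non-full member.

For $\theta\in[0,3/4]$, each probability in (6) is at least $1/80$ and is $O(1)$-Lipschitz in θ, and their sum is at most $7/9$. So the procedure is well defined, and its overall output law is $q_\theta(\cdot\mid A)$.

Second, the experiment *aborts* if a draw from $R$ lands in a pair of classes that was hit by an earlier draw from $R$, or whose signs have been revealed. At most $2Q$ pairs are ever of this kind, and each pair has mass at most $2^{1-k}$. So the experiment aborts with probability at most $4Q^2/2^k\le\delta$.

**The information bound.** The transcript records the tester's coins, the answers, which queries were active, the revealed signs, and whether an abort occurred. By induction on the queries, the following holds conditionally on any transcript without an abort:

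- The unrevealed pairs have independent signs.
- If an unrevealed pair has not been hit by a draw from $R$, its two sign patterns are equally likely.
- If it has been hit, the class that was hit is positive with probability $(1+\theta)/2$.

Indeed, the mass of a pair does not depend on its signs, and apart from draws from $R$, only active queries depend on signs.

It follows that the conditional law of the next transcript entry is independent of θ, unless the query is active. An active query reveals at most two bits and an outcome governed by (6). All their probabilities are bounded below by an absolute constant, and they change by $O(\Delta)$ between $\theta_0$ and $\theta_1$. Bounding KL divergence by $\chi^2$ divergence, an active query contributes $O(\Delta^2)$. By the chain rule, the transcript laws $\mathbb P_0$ and $\mathbb P_1$ satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=O(Qa\Delta^2)=O(Q\Delta^2/T).$$

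Let $\mathcal E$ be the event that the tester accepts without an abort. Then $\mathbb P_0(\mathcal E^c)\le2\delta$ and $\mathbb P_1(\mathcal E)\le\delta$. The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal E^c)+\mathbb P_1(\mathcal E)\ge\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\ln(1/(6\delta))$, and $Q=\Omega(T\log(1/\delta)/\Delta^2)$. □

### E.2 Proof of Theorem 4.2

Let $m=2\lceil T\rceil$ and $\varphi=\bigwedge_{i<j\le m}(\neg v_i\vee\neg v_j)$, and let $S$ contain all the variables. The witnesses are the zero vector $o$ and the $m$ unit vectors. Give $o$ weight $T$ and all other assignments weight $1$. Then $1/5\le p(o)\le1/3$.

For a distribution μ on $[m]$, let $q(o)=p(o)$, and give the $i$th unit vector mass $(1-p(o))\mu_i$. Then $\|q-p\|_1\ge\frac23\|\mu-\mathrm{unif}\|_1$. Let the sampler draw from $q(\cdot\mid A)$ on kernels for closed sets $A\subseteq R$ with $|A|\ge2$, and let it be ideal on all other inputs. It is consistent on every closed set, and it is ideal when μ is uniform.

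Every closed set with at least two elements contains $o$, so it has $q$-mass at least $1/5$. Rejection sampling therefore simulates a call to the sampler with at most five expected draws from μ.

Given a tester that draws at most $Q$ samples, run this simulation and stop it if it needs more than $60Q$ draws from μ. Stopping adds at most $1/12$ to the error probability. We obtain a uniformity test at $\ell_1$ distance $3\eta/2\le3/4$, with error probability at most $1/6$. Lemma A.2 gives $Q=\Omega(\sqrt T/\eta^2)$. □
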